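# Blind Spots of GCov-Based Tests of Causal against Noncausal Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wald-type and score-type tests based on the constrained Generalized Covariance (GCov) estimator have been proposed to choose between causal and noncausal autoregressions. Their consistency requires that the composition of two binding functions has no nonzero fixed point. We show that no choice of the estimator's inputs guarantees this. Take any finite set of polynomially growing transformations containing the identity and a nonlinear function, any pure causal and noncausal orders, and any number of lags at least as large as both orders. We construct a non-Gaussian alternative that is such a fixed point, although its GCov criterion under the null model is positive. For first-order models fitted with residuals and their squares, the coefficients $\pm1/\sqrt3$ are fixed points whenever the errors have zero skewness and a nonzero excess kurtosis in $[-6/5,3]$. For power transformations, with enough error moments and convergent weighting matrices, we prove that the power of the tests at these points stays bounded away from one.

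## 1 Introduction

Autoregressions with leads as well as lags are used to describe prices that rise explosively and then collapse [Lanne and Saikkonen (2011), Fries and Zakoian (2019)]. The autocovariances of a mixed causal-noncausal process, denoted MAR($r,s$), do not reveal how its roots are divided between the $r$ lags and the $s$ leads. A wrong division produces all-pass residuals, which are uncorrelated but, for non-Gaussian errors, dependent [Breidt, Davis and Trindade (2001)]. The Generalized Covariance (GCov) estimator of Gourieroux and Jasiak (2017, 2023) exploits this dependence through the autocovariances of $K$ transformations of the residuals at $H$ lags.

Manafi Neyazi (2025), henceforth MN, builds model selection tests on this estimator. Both competing models are fitted, and the estimate of the alternative model is compared with the value that the fitted null model predicts for it. As in Gourieroux, Monfort and Trognon (1983), the comparison detects an alternative $\beta_0$ only if the two binding functions do not return it to itself, a condition written $b(a(\beta_0))\neq\beta_0$. MN observes that unconstrained GCov violates this condition. He states that it holds once the stationarity constraints are imposed (Remark 7), and also when the alternative has the larger total order (Remark 9). We ask whether the condition can be secured by any choice of transformations, lags and orders.

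That tests of this kind may be inconsistent is classical. Mizon and Richard (1986) describe the possibility through the implicit null hypothesis, and Gourieroux and Monfort (1995) through reflecting sets. For noncausal models, the closest work is Gourieroux and Jasiak (2018). They study the binding functions of constrained likelihood estimators, and find both discontinuities and regions where the misspecified estimator is consistent. Bec, Nielsen and Saïdi (2020) study the bimodality of the likelihood. Cubadda, Giancaterini, Hecq and Jasiak (2024) document numerically a local minimum of the GCov criterion around the reciprocal root. To our knowledge, it has not been shown that the constrained GCov binding functions have a nontrivial fixed point. We call such a point a *blind spot* when the pseudo-true values involved are unique, interior and nondegenerate.

We obtain three results. First, for first-order models fitted with residuals and squared residuals, $\pm1/\sqrt3$ are blind spots. This holds for every $H$ and every error distribution with zero skewness and a nonzero excess kurtosis in $[-6/5,3]$, including the uniform, Laplace and $t(6)$ distributions.

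Second, changing the inputs does not remove blind spots. For any finite set of polynomially growing transformations containing the identity and a nonlinear function, and any $p,q\le H$, we construct a smooth non-Gaussian distribution for which the test of MAR($p,0$) against MAR($0,q$) has one. The GCov criterion of the null model is positive there, so the failure is not a lack of identification. These are counterexamples to the two remarks of MN.

Third, although the constructed distributions are close to the Gaussian, the obstruction is not confined to them. Consider any sufficiently regular distribution that violates Stein's identity for one of the transformations. If $p=q\le H$, there is either a blind spot or a point where a pseudo-true value is not unique, interior and nondegenerate. If the fitted model has both lags and leads, with total order at most $H$, uniqueness always fails somewhere.

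These results have limits. They concern errors with finite variance and the full stationarity region. They are statements about the population condition above, and we derive their consequence for rejection probabilities only for power transformations. They also leave intact the portmanteau test that MN recommends as a preliminary step, whose population criterion is positive at the alternatives of our first two results.

**Outline:** Section 2 defines blind spots and gives their effect on the tests. Section 3 establishes their existence. Section 4 concludes. All proofs are in the Appendix.

## 2 GCov Tests under a Fixed Alternative

### 2.1 The Population Criterion

Let $(\epsilon_t)$ be i.i.d. with distribution $f$, and let $a=(a_1,\dots,a_K)'$ collect the transformations.

**Assumption 1:** We have $K\ge2$ and $a_1(x)=x$. The functions $1,a_1,\dots,a_K$ are linearly independent up to null sets, and $\int|a(x)|^2(1+|x|)^{-2m}dx<\infty$ for some integer $m$.

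**Assumption 2:** The distribution $f$ has mean zero, and one of the following holds.

(i) It has a positive $C^3$ density which, together with its first three derivatives, is $O(|x|^{-2m-7})$.

(ii) We have $a(x)=(x,\dots,x^K)'$, and $f$ has more than $K$ support points and a finite moment of order $2K$.

Assumption 1 allows powers, absolute values, signs, indicators and $\log x^2$.

We identify a nonzero filter $c\in\ell^2(\mathbb Z)$ with $c(z)=\sum_jc_jz^j$ on the unit circle. Put $v_t=\sum_jc_j\epsilon_{t-j}$, and let $f_c$ be the distribution of $v_t$. The population GCov criterion is

$$Q(c,f)=\sum_{h=1}^H\mathrm{Tr}\big[\Gamma_h\Gamma_0^{-1}\Gamma_h'\Gamma_0^{-1}\big],\qquad \Gamma_h=\mathrm{Cov}\big(a(v_t),a(v_{t-h})\big).$$

It is unchanged by a shift of $c$, and by the time reversal $c(z)\mapsto c(1/z)$, which transposes each $\Gamma_h$.

### 2.2 Competing Models and Binding Functions

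Write $\Phi_\theta(z)=1-\sum_i\theta_iz^i$. Let $\mathcal P_n$ be the set of $\theta\in\mathbb R^n$ for which $\Phi_\theta$ has no zero in $|z|\le1$. This is the region described by the conditions of Jury (1964), and its closure $\bar{\mathcal P}_n$ is compact. Coefficient vectors of different lengths are padded with zeros. The null and alternative models are

$$M_1:\ \Phi_\theta(L)y_t=u_t,\quad\theta\in\mathcal P_p,\qquad\qquad M_2:\ \Phi_\beta(L^{-1})y_t=\epsilon_t,\quad\beta\in\mathcal P_q,$$

with $1\le p,q\le H$. When the data come from $M_2$, the criterion for fitting $M_1$ is

$$\Lambda(\theta;\beta,f)=Q\big(\Phi_\theta(z)/\Phi_\beta(1/z),\,f\big).$$

By time reversal, the same function serves when the roles of the models are exchanged.

The test of MN fits $M_1$, generates data from the fitted model by resampling its residuals, and fits $M_2$ to those data. In the population, these steps are

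$$\theta^*=\arg\min_{\bar{\mathcal P}_p}\Lambda(\,\cdot\,;\beta,f),\qquad \mathcal R(\beta)=\arg\min_{\bar{\mathcal P}_q}\Lambda(\,\cdot\,;\theta^*,f^*).\tag{1}$$

Here $f^*=f_{c^*}$ is the distribution of the residuals, with $c^*(z)=\Phi_{\theta^*}(z)/\Phi_\beta(1/z)$. Thus $\mathcal R(\beta)$ is the composition $b(a(\beta))$ of MN, with the error distributions made explicit.

**Definition 1:** A point $\beta\in\mathcal P_q$ is *regular* if both minimizers in (1) are unique, lie in the open regions $\mathcal P_p$ and $\mathcal P_q$, and have positive definite Hessians. A *blind spot* is a regular point $\beta\neq0$ with $\mathcal R(\beta)=\beta$.

Regularity corresponds to the uniqueness, interiority and Hessian conditions that MN imposes on pseudo-true values. For non-Gaussian $f$, a process in $M_2$ with $\beta\ne0$ does not belong to $M_1$ [Breidt and Davis (1992)].

### 2.3 The Tests at a Blind Spot

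Let $\hat\theta$ and $\hat\beta$ minimize the sample criteria over the closed regions, and let $\hat f$ be the empirical distribution of the $M_1$ residuals. Let $b(\hat\theta,\hat f)$ minimize $\Lambda(\,\cdot\,;\hat\theta,\hat f)$ over $\bar{\mathcal P}_q$. Let $b_{T,S}(\hat\theta,\hat f)$ be the average of the $M_2$ estimates from $S$ independent stationary paths of length $T$, simulated from the fitted $M_1$. Finally, let $\hat\lambda_T$ be the gradient of the sample criterion of $M_2$ at $b(\hat\theta,\hat f)$.

The statistics $\xi_T^{W1}$, $\xi_T^{W3}$ and $\xi_T^{S1}$ of MN have the form $TD_T'\hat W_TD_T$, where $D_T$ is, respectively,

$$\hat\beta-b(\hat\theta,\hat f),\qquad\hat\beta-b_{T,S}(\hat\theta,\hat f),\qquad\hat\lambda_T.$$

**Proposition 1:** Let Assumption 2(ii) hold with $E|\epsilon_t|^{4K}<\infty$, let $S$ be fixed, and let the data come from a blind spot of $M_2$. In each of the three cases, $\sqrt T D_T$ converges in distribution to a centered, possibly degenerate, normal vector. Hence, if $\hat W_T$ converges in probability to a finite matrix, then for every critical value $x>0$,

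$$\limsup_{T\to\infty}P\big(TD_T'\hat W_TD_T>x\big)<1.$$

The portmanteau statistic of $M_1$, divided by $T$, converges to $\Lambda(\theta^*;\beta,f)$.

**Proof:** See Appendix A.2.

**Remark 1:** A better variance estimator does not help. If the limiting variance of $\sqrt TD_T$ is nonsingular and $\hat W_T$ estimates its inverse consistently, the limiting power of the $\chi^2$ test equals its nominal level.

## 3 Blind Spots in Causal-Noncausal Autoregressive Models

### 3.1 Residuals and Squared Residuals

**Proposition 2:** Let $a(x)=(x,x^2)'$, $p=q=1$ and $H\geq1$. Let $f$ have mean zero, third moment zero, and excess kurtosis $\kappa\in[-6/5,3]\setminus\{0\}$. Then $\beta=\pm1/\sqrt3$ are blind spots. At these points $\theta^*=\beta$, and

$$\Lambda(\theta^*;\beta,f)=\left(\frac{2\kappa}{3(6+\kappa)}\right)^2\sum_{h=0}^{H-1}9^{-h}>0.$$

**Proof:** See Appendix A.3.

**Example 1:** Let $y_t=y_{t+1}/\sqrt3+\epsilon_t$ with Laplace errors, so that $\kappa=3$, and take $H=2$. The portmanteau statistic of the causal model grows like $40T/729$, while the three statistics of Proposition 1 remain bounded in probability. The same point is a blind spot for $t(6)$ errors. Proposition 1 does not cover that case, because the eighth moment is infinite.

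**Remark 2:** The failure is due to fitting by GCov, and is not inherent in comparing one coefficient with its predicted value. Suppose the causal coefficient is defined by the fourth-cumulant equation $\mathrm{cum}(y_t-\theta y_{t-1},y_{t-1},y_{t-1},y_{t-1})=0$, and the noncausal one by its time reversal. For $\kappa\ne0$, each equation returns the true coefficient in the correct model and its cube in the wrong one. The residuals have a nonzero fourth cumulant, so the composition is $\beta\mapsto\beta^9$, which has no nonzero fixed point in $(-1,1)$.

### 3.2 Arbitrary Transformations and Orders

One might hope to remove the blind spot by adding transformations or lags, or by enlarging the alternative model.

**Proposition 3:** Let $1\le p,q\le H$.

(i) For every $a$ satisfying Assumption 1, there is a non-Gaussian distribution for which $M_2$ has a blind spot $\beta$ with $\Lambda(\theta^*;\beta,f)>0$. It has mean zero, variance one and a positive Schwartz density.

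(ii) If $a(x)=(x,x^2)'$, there is $\kappa_0>0$ such that a blind spot with positive criterion exists for every distribution with mean zero, third moment zero and excess kurtosis $0<|\kappa|<\kappa_0$. It can be chosen so that $\Phi_\beta(z)\to1-z^{\min(p,q)}/\sqrt3$ as $\kappa\to0$.

**Proof:** See Appendix A.4.

The blind spot is a nonzero point of $\mathcal P_q$, but its last coefficient may vanish. Part (ii) includes MAR(1,0) against MAR(0,2) with $K=H=2$, the non-nested configuration simulated by MN, for Student errors with sufficiently many degrees of freedom. Combining Propositions 1 and 3 gives the following.

**Corollary 1:** Let $a(x)=(x,\dots,x^K)'$. For every $K\ge2$ and $1\le p,q\le H$, there is a noncausal alternative with all moments finite against which the GCov portmanteau test is consistent, while the three tests of Section 2.3, with convergent weighting matrices, are not.

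### 3.3 Arbitrary Informative Error Distributions

We now fix the error distribution as well. With $\sigma^2=E\epsilon^2$, define

$$d=\frac{d}{dx}Ea(\epsilon+x)\Big|_{x=0},\qquad\mu=\frac{E[\epsilon\,a(\epsilon)]}{\sigma^2},\qquad\langle x,y\rangle=\sigma^2x'[\mathrm{Var}\,a(\epsilon)]^{-1}y,$$

and put $I(f)=\langle d,d\rangle$. Since $\sigma^2\mu$ is the first column of $\mathrm{Var}\,a(\epsilon)$, we have $\langle\mu,y\rangle=y_1$. Therefore

$$\langle\mu,\mu\rangle=\langle\mu,d\rangle=1,\qquad I(f)=1+\langle d-\mu,d-\mu\rangle\geq1.\tag{2}$$

**Assumption 3:** $I(f)>1$.

This says that at least one transformation violates Stein's identity $d=\mu$, which holds for Gaussian errors. For $(x,x^2)$ it means nonzero skewness. For $(x,x^2,x^3)$ it means that the skewness or the excess kurtosis is nonzero.

**Proposition 4:** Let Assumptions 1 to 3 hold, and let $p=q\le H$. The family $\Phi_\beta(z)=1-\psi z^p$, $0<\psi<1$, contains a blind spot or a point that is not regular.

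**Proof:** See Appendix A.5.

**Remark 3:** The reason is that the two models meet twice: at white noise and, in the limit, at the random walk. The composition $\mathcal R$ moves small coefficients toward zero and coefficients close to one toward one. If it is continuous, it crosses the diagonal in between.

When the fitted model has both lags and leads, it is uniqueness that fails.

**Proposition 5:** Let Assumptions 1 to 3 hold, with $r,s\ge1$ and $r+s\le H$. There is a causal autoregression with coefficients in $\mathcal P_{r+1}$ and error distribution $f$ for which the population criterion of MAR($r,s$) has at least two minimizers on $\bar{\mathcal P}_r\times\bar{\mathcal P}_s$. By time reversal, the same holds for some noncausal autoregression with coefficients in $\mathcal P_{s+1}$.

**Proof:** See Appendix A.6.

**Remark 4:** Consider two different lead-lag allocations of the same total order, at most $H$. Either both are pure, and Proposition 4 applies, or one is mixed, and the other contains a process from Proposition 5. Under Assumptions 1 to 3, regularity of the pseudo-true values and the consistency condition therefore never both hold throughout the stationarity regions.

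## 4 Conclusion

Stationarity constraints prevent the GCov estimator from inverting roots, but they do not secure the consistency condition of the Wald-type and score-type tests. For pure models of orders at most $H$, every set of transformations satisfying Assumption 1 admits a blind spot. In the simplest case, one lies at $1/\sqrt3$ for a wide range of error distributions. A failure to reject by these tests should therefore be read together with the value of the GCov criterion.

We have not determined whether blind spots occur when the competing models are mixed, or when the errors have infinite variance.

## A Appendix

### A.1 Preliminary Lemmas

**Lemma A.1:** Let $(\xi_i)$ be a countable independent family with finitely many distinct distributions, all satisfying Assumption 2(i) or all satisfying Assumption 2(ii). Let Assumption 1 hold. Then:

- $u\mapsto\mathrm{Var}\,a(u\cdot\xi)$ is $C^2$ and positive definite on $\ell^2\setminus\{0\}$;
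- $(u,\tilde u)\mapsto\mathrm{Cov}(a(u\cdot\xi),a(\tilde u\cdot\xi))$ is $C^2$ on linearly independent pairs.

Both maps are $C^\infty$ for Schwartz densities. In particular, $\Gamma_h(c,f_e)$ and $Q(c,f_e)$ are jointly $C^2$ in the nonzero filters $c$ and $e$.

**Proof:** By the Marcinkiewicz–Zygmund inequality, $\|u\cdot\xi\|_{L^k}\le C\|u\|$ whenever $k\geq2$ and the $k$th moments exist. Under (ii), the entries of both matrices are therefore continuous polynomials on $\ell^2$. The variance is nonsingular because $u\cdot\xi$ has more than $K$ support points.

Under (i), choose two indices on which $(u,\tilde u)$ has an invertible $2\times2$ submatrix $M$. Let $F$ be the joint density of those two variables, and let $Y\in\mathbb R^2$ be the contribution of all the others. The density of $(u\cdot\xi,\tilde u\cdot\xi)$ at $x$ is

$$E\big[|\det M|^{-1}F\big(M^{-1}(x-Y)\big)\big].$$

Differentiate the integrand up to three times along unit directions, and let $\dot Y_i$ be the corresponding variations of $Y$. Locally uniformly, the result is bounded by

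$$C(1+|x-Y|)^{-2m-2}\prod_i(1+|\dot Y_i|)\le C(1+|x|)^{-2m-2}(1+|Y|)^{2m+2}\prod_i(1+|\dot Y_i|).$$

Moments of order $2m+5$ exist, so the expectation is at most $C(1+|x|)^{-2m-2}$. By Assumption 1 and the Cauchy–Schwarz inequality, this is integrable against $|a(x_1)||a(x_2)|$. Hence the directional derivatives of order up to three exist, are multilinear and are locally bounded, which gives $C^2$. The one-dimensional version of the argument handles means and variances. For Schwartz densities it works at every order. Positive definiteness follows from positivity of the density.

Finally, applying $c$ to i.i.d. variables with distribution $f_e$ gives a linear form in i.i.d. variables with distribution $f$, with coefficients $(c_je_i)$. A nonzero square-summable array and its nontrivial shifts are pairwise linearly independent. This proves the last claim. $\square$

Orthonormalize $1,a_1,\dots,a_K$, in this order, under the distribution of $v_t$, obtaining $1,\tilde a_1,\dots,\tilde a_K$. Then $Q$ is the sum of the squared entries of the matrices $E[\tilde a(v_t)\tilde a(v_{t-h})']$. Their $(1,1)$ entries are the autocorrelations $\rho_h$ of $v_t$. Collecting all other entries in a vector $U$, we have

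$$Q=\sum_{h=1}^H\rho_h^2+|U|^2.\tag{A.1}$$

Suppose $|c|=|\Phi_\theta/\Phi_\beta|$ on the unit circle, with $\theta\in\mathbb R^n$, $\beta\in\mathcal P_n$ and $n\le H$. At $\theta=\beta$, all $\rho_h$ vanish, and $-\partial\rho_h/\partial\theta_i$ is the coefficient of $z^h$ in $z^i/\Phi_\beta(z)$. The first $n$ rows of this Jacobian $J$ form a triangular matrix with diagonal $-1$. Hence $G(\beta)=J'J$ is positive definite.

**Lemma A.2:** Let $n\le H$, $\theta_i\in\bar{\mathcal P}_n$ and $\beta_i\in\mathcal P_n$, with $\beta_i\to\beta\in\bar{\mathcal P}_n$. Let $c^{(i)}$ be filters with $|c^{(i)}|=|\Phi_{\theta_i}/\Phi_{\beta_i}|$. If their criteria tend to zero, for any sequence of error distributions, then $\theta_i\to\beta$ and $\|c^{(i)}\|\to1$.

**Proof:** By (A.1), $\rho_1,\dots,\rho_n$ tend to zero. For $h>n$, the autocorrelations satisfy $\Phi_{\beta_i}(L)\rho_h=0$, so all of them tend to zero. The densities $|c^{(i)}|^2/\|c^{(i)}\|^2$ thus converge weakly to the uniform density on the circle. Multiplying by $|\Phi_{\beta_i}|^2$ shows that $|\Phi_{\theta_i}|^2/\|c^{(i)}\|^2\to|\Phi_\beta|^2$ weakly.

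Along any subsequence with $\theta_i\to\theta$, it follows that $\|c^{(i)}\|\to C\in(0,\infty)$ and $|\Phi_\theta|=C|\Phi_\beta|$. Both polynomials equal one at zero and have no zeros in the open disk. Jensen's formula gives $C=1$, and uniqueness of the spectral factorization gives $\theta=\beta$. $\square$

Call a coefficient vector *$n$-seasonal* if it is supported on multiples of $n$.

**Lemma A.3:** Let $\theta$ and $\beta$ be $n$-seasonal. Then $\Lambda(\theta;\beta,f_e)$ equals the criterion with $\lfloor H/n\rfloor$ lags for the polynomials obtained by replacing $z^n$ with $z$. Moreover, $\partial\Lambda/\partial\theta_i=0$ whenever $n\nmid i$.

**Proof:** The residual series consists of $n$ independent interleaved series. If $n\nmid h$, then $\Gamma_h=0$, so this lag contributes neither to $\Lambda$ nor to its gradient. If $n\mid h$, including $h=0$, the derivative of $(v_t,v_{t-h})$ with respect to $\theta_i$ is centered and independent of $(v_t,v_{t-h})$. Hence $\partial\Gamma_h/\partial\theta_i=0$. $\square$

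We also record the first-order filter. Write $\beta=\psi$ and $\delta=1-\psi^2$. After time reversal,

$$c_{-1}=-\theta,\qquad c_j=(1-\theta\psi)\psi^j\quad(j\ge0),\qquad\|c\|^2=1+\frac{(\theta-\psi)^2}{\delta}.\tag{A.2}$$

Its autocorrelations are $\rho_h=\psi^{h-1}\rho$, where

$$\rho=\frac{(\psi-\theta)(1-\theta\psi)}{\delta\|c\|^2}=\psi-\frac{\delta\theta}{1-2\theta\psi+\theta^2}.\tag{A.3}$$

Thus $\rho$ is strictly decreasing in $\theta\in[-1,1]$, and it vanishes at $\theta=\psi$ with slope $-1$.

### A.2 Proof of Proposition 1

The sample criteria and the first $2K$ residual moments are smooth functions of the parameter and of a finite vector $\hat M$. Its entries are averages of monomials of degree at most $2K$ in finitely many consecutive observations. By ergodicity, $\hat M\to M=E\hat M$ almost surely.

Each monomial is square integrable. By Hölder's inequality, its $L^2$ distance to a function of the nearest $l$ innovations decays geometrically in $l$. Summability of these distances suffices for the central limit theorem [Billingsley (1968), Theorem 21.1]. Hence $\sqrt T(\hat M-M)$ is asymptotically centered normal.

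By Lemma A.2 and (A.1), the population criterion of the correct model has its only zero at $\beta$, with Hessian at least $2G(\beta)$. The minimizers in (1) are unique and nondegenerate by regularity. Also, $\Lambda$ depends on the error distribution only through its first $2K$ moments, and does so smoothly.

Compactness and the implicit function theorem now show that $\hat\theta$, $\hat\beta$, $b(\hat\theta,\hat f)$ and $\hat\lambda_T$ are smooth functions of $\hat M$ near $M$. Their values at $M$ are $\theta^*$, $\beta$, $\mathcal R(\beta)=\beta$ and $0$. The delta method gives the claim for $\xi_T^{W1}$ and $\xi_T^{S1}$. Continuity gives the limit of the portmanteau statistic.

For $\xi_T^{W3}$, we use a coupling as in Bickel and Freedman (1981). Almost surely, $\hat\theta\to\theta^*$, and by the ergodic theorem $\hat f\to f^*$ in the Wasserstein distance of order $4K$. Condition on the data, and couple the resampled innovations with i.i.d. innovations from $f^*$ so that their $L^{4K}$ distance tends to zero.

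The difference between corresponding monomials of the two stationary paths then tends to zero in $L^2$. Its autocovariances are bounded by a fixed geometric sequence, so the variance of its sum divided by $\sqrt T$ tends to zero. The centered, normalized simulated moments therefore have the same normal limit as under $(\theta^*,f^*)$.

Each simulated estimate is a fixed smooth function of the simulated moments, with probability tending to one. The same function of their conditional mean is $b(\hat\theta,\hat f)$. Thus $\sqrt T\big(b_{T,S}(\hat\theta,\hat f)-b(\hat\theta,\hat f)\big)$ has a centered normal conditional limit that does not depend on the data. Combining it with the first case proves the claim.

Finally, a centered normal vector falls in every neighborhood of zero with positive probability. This gives the bound on the power. $\square$

### A.3 Proof of Proposition 2

Since the third moment is zero, every $\Gamma_h$ is diagonal. With $m_h=\sum_jc_j^2c_{j+h}^2/\|c\|^4$,

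$$Q=\sum_{h=1}^H(\rho_h^2+r_h^2),\qquad r_h=\mathrm{Corr}(v_t^2,v_{t-h}^2)=\frac{2\rho_h^2+\kappa m_h}{2+\kappa m_0}.\tag{A.4}$$

For the filter (A.2), put $\omega=\theta^2/\|c\|^2$. Summing geometric series gives

$$m_1=\frac{\delta(1-\omega)(\psi^2+\omega)}{1+\psi^2},\qquad m_h=\psi^{2(h-1)}m_1,\qquad m_0=1-\frac{2m_1}{\delta}.\tag{A.5}$$

The criterion is unchanged when $(\theta,\psi)$ changes sign, so take $\psi=1/\sqrt3$. With $\Delta=\omega-1/3$, we have $m_1=2/9-\Delta^2/2$ and $m_0=1/3+3\Delta^2/2$. Writing $r=r_1$,

$$\Lambda=\rho^2\sum_{h=0}^{H-1}3^{-h}+r^2\sum_{h=0}^{H-1}9^{-h}.$$

At $\theta=\psi$, we have $\rho=\Delta=0$ and $r=\bar r:=2\kappa/(18+3\kappa)$. We shall prove that

$$\bar r^2-r^2\le0.99\,\rho^2\qquad\text{for all }\theta\in[-1,1].\tag{A.6}$$

Put $\theta=x/\sqrt3$, with $|x|\le\sqrt3$. Then

$$\rho^2=\frac{(x-1)^2(3-x)^2}{3(x^2-2x+3)^2},\qquad\Delta=\frac{(x-1)(x+3)}{3(x^2-2x+3)}.$$

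Hence $\Delta^2=\lambda\rho^2$, where $\lambda=(3+x)^2/[3(3-x)^2]$ is increasing in $x$ and at most $(7+4\sqrt3)/3<14/3$. For $x\le1$, we have $-1/3\le\Delta\le0$. For $x\ge1$, $\rho^2$ is increasing and at most $(2-\sqrt3)/6<1/21$. So $\Delta^2\le2/9$ throughout. Define

$$g=\bar r-r=\frac{\tfrac12\kappa(1+3\bar r)\Delta^2-2\rho^2}{2+\kappa m_0},\qquad\text{so that}\qquad\bar r^2-r^2=g(2\bar r-g).$$

*Case $-6/5\le\kappa<0$.* Here $|\bar r|\le1/6$ and $2+\kappa m_0\ge6/5$. Also,

$$0<\tfrac12|\kappa|(1+3\bar r)=\frac{3|\kappa|(2-|\kappa|)}{2(6-|\kappa|)}<\frac13.$$

Therefore

$$\bar r^2-r^2\le2|\bar r||g|\le\frac13\cdot\frac56\left(\frac{14}9+2\right)\rho^2=\frac{80}{81}\rho^2.$$

*Case $\kappa=3$.* Here $\bar r=2/9$ and $3\le2+\kappa m_0\le4$. If $x\le11/7$, then $\lambda\le256/75$, and

$$\bar r^2-r^2\le\frac49\,g\le\frac4{27}\left(\frac52\cdot\frac{256}{75}-2\right)\rho^2=\frac{392}{405}\rho^2.$$

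If $x>11/7$, then $\rho^2>400/9747>1/25$, so $r\ge(2/25+1/3)/4>1/10$. Hence

$$\bar r^2-r^2<\frac4{81}-\frac1{100}<\frac{0.99}{25}<0.99\,\rho^2.$$

*Case $0<\kappa<3$.* If $g\le0$, the left side of (A.6) is nonpositive. Otherwise, let $g_3$ be the value of $g$ at $\kappa=3$ and the same $\theta$. We have $(1+3\bar r)/2\le5/6$, and $(5\kappa\Delta^2/6-2\rho^2)/(2+\kappa m_0)$ is increasing in $\kappa$. Thus $g\le g_3$. Moreover $g_3\le2/9$, since $r\geq0$ at $\kappa=3$. It follows that

$$g(2\bar r-g)\le g(4/9-g)\le g_3(4/9-g_3),$$

and the previous case applies.

This proves (A.6), which gives $\Lambda(\theta;\psi,f)-\Lambda(\psi;\psi,f)\ge0.01\rho^2$. By (A.3), $\theta^*=\psi$ is the unique minimizer, and the second derivative there is positive.

The distribution $f^*$ has third moment zero and excess kurtosis $\kappa m_0=\kappa/3$, which lies in the same range. The second minimization in (1) therefore has the same properties, and $\mathcal R(\psi)=\psi$. $\square$

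### A.4 Proof of Proposition 3

Steps 1 to 5 prove part (i), and Step 6 proves part (ii).

**Step 1: The error distribution.** Let $Z$ be standard normal with density $\varphi$, and let $He_j$ be the Hermite polynomials. Since $a_2$ is not affine, there is a smallest $\nu\ge2$ with $E[a(Z)He_\nu(Z)]\ne0$. Put $k=\nu+1$.

Let $\chi$ be smooth and compactly supported, with nonzero integral, and so small that $\varphi+\chi^{(k)}>0$. Let $X$ have this density and be independent of $Z$. Integration by parts shows that $X$ has the Gaussian moments of orders below $k$, and a $k$th cumulant $\kappa_k\ne0$. Let $f_\tau$ be the distribution of $\sqrt{1-\tau^2}\,Z+\tau X$, and put $\eta=\tau^k$. For $0<\tau<1$, it is non-Gaussian and standardized, with a positive Schwartz density.

By Lemma A.1, applied to arrays of copies of $Z$ and $X$, the matrices $\Gamma_h(c,(f_\tau)_e)$ are $C^\infty$ in $(c,e,\tau)$ for $|\tau|<1$. Their Taylor coefficients in $\tau$ can be read from characteristic functions. Two linearly independent forms with coefficients $u,\tilde u$ in i.i.d. $f_\tau$ variables have a joint density with Taylor expansion

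$$\varphi_2+\frac{\kappa_k\eta}{k!}\sum_i(-u_i\partial_1-\tilde u_i\partial_2)^k\varphi_2+O(\tau^{k+1}),\tag{A.7}$$

where $\varphi_2$ is the Gaussian density with the same covariance matrix. For coefficients $(c_je_i)$, the sum contains the factor $s(e)=\sum_ie_i^k$. Hence the vector $U$ in (A.1) satisfies

$$U=U_0(c,\|e\|)+\eta\,s(e)\,U_1(c,\|e\|)+O(\tau\eta).\tag{A.8}$$

This expansion is locally uniform and may be differentiated in $c$.

**Step 2: The gradient.** The term $U_0$ corresponds to Gaussian errors. In that case $\tilde a_2,\dots,\tilde a_K$ are orthogonal to the Hermite polynomials of degrees zero and one. Mehler's formula gives $U_0=O(\max_h\rho_h^2)=O(|\theta-\beta|^2)$, and so $\nabla_\theta U_0=O(|\theta-\beta|)$.

Let $w(\beta)=\tfrac12\nabla_\theta|U_1|^2$, evaluated at $\theta=\beta$ and $\|e\|=1$. From (A.1) and (A.8),

$$\tfrac12\nabla_\theta\Lambda\big(\theta;\beta,(f_\tau)_e\big)=G(\beta)(\theta-\beta)+\eta^2s(e)^2w(\beta)+o\big(|\theta-\beta|+\eta^2\big)\tag{A.9}$$

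as $\tau\to0$, $\theta-\beta\to0$ and $\|e\|\to1$, uniformly for $\beta$ and $e$ in compact sets.

**Step 3: A change of sign.** Let $\iota=(1,0,\dots,0)'$. We compute the sign of the first coordinate $w_1(\psi\iota)$, using the filter (A.2) and $e=1$.

Consider first the entries $(j,l)$ with $j,l\ge2$. At $\theta=\psi$, the density $\varphi_2$ in (A.7) is standard normal. These entries of $U_1$ are then linear combinations of the products

$$E[\tilde a_j(Z)He_i(Z)]\;E[\tilde a_l(Z)He_{k-i}(Z)],$$

with $\tilde a$ taken at $\tau=0$. Each factor vanishes unless its Hermite degree is at least $\nu$, and $k<2\nu$. So these entries are zero at $\theta=\psi$ and do not contribute to $w_1$.

The remaining entries are $E[\tilde a_j(v_t)v_{t+h}]/\|c\|$, for $j\ge2$ and $1\le|h|\le H$. Because $\tilde a_j(v_t)$ is orthogonal to $v_t$, we may replace $v_{t+h}$ with $\tilde v=v_{t+h}-\rho_{|h|}v_t$, which is uncorrelated with $v_t$. Apply (A.7) to $(v_t,\tilde v)$ and integrate against $a(x_1)x_2$. Only the term with exactly one factor $\partial_2$ survives:

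$$E[a(v_t)\tilde v]=\frac{\kappa_k\eta}{\nu!}\,\frac{E[a(\|c\|Z)He_\nu(Z)]}{\|c\|^\nu}\,N_h+O(\tau\eta),\qquad N_h=\sum_jc_j^\nu\big(c_{j+h}-\rho_{|h|}c_j\big).$$

The squares of these entries of $U_1$ thus sum to $C(\|c\|)\sum_{1\le|h|\le H}N_h^2$, where $C$ is smooth. We have $C(1)>0$, because $E[a(Z)He_\nu(Z)]$ is nonzero and has first coordinate zero. By (A.2), $\|c\|$ has zero derivative at $\theta=\psi$. Therefore

$$w_1(\psi\iota)=C(1)\sum_{1\le|h|\le H}N_h\,\partial_\theta N_h\Big|_{\theta=\psi}.$$

Put $t=1-\theta\psi$, so that $s(c)=(-\theta)^k+t^k/(1-\psi^k)$. For $h\ge1$,

$$N_h=\psi^{h-1}\left[(-\theta)^\nu t+\frac{\psi t^k}{1-\psi^k}-\rho\,s(c)\right],$$

$$N_{-h}=\psi^{\nu(h-1)}\left[-\theta t^\nu+\frac{\psi^\nu t^k}{1-\psi^k}\right]-\psi^{h-1}\rho\,s(c).$$

At $\theta=\psi$, we have $t=\delta$, $\partial_\theta t=-\psi$, $\rho=0$ and $\partial_\theta\rho=-1$.

As $\psi\to0$, we find $N_1=\psi+O(\psi^2)$ and $\partial_\theta N_1=1+O(\psi)$. Both $N_{-1}$ and its derivative are $O(\psi)$. For $|h|\geq2$, $N_h=O(\psi^2)$ and its derivative is bounded. Hence

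$$w_1(\psi\iota)=C(1)\psi+O(\psi^2).$$

As $\psi\to1$, we have $s(c)=-(-1)^\nu+O(\delta)$. For $h\ge1$, we find $N_h=(-1)^\nu\delta+O(\delta^2)$ and $\partial_\theta N_h=-2(-1)^\nu+O(\delta)$. Also $N_{-h}=O(\delta^2)$, with bounded derivative. Hence

$$w_1(\psi\iota)=-2HC(1)\delta+O(\delta^2).$$

We can therefore fix $0<\psi_-<\psi_+<1$ with $w_1(\psi_-\iota)>0>w_1(\psi_+\iota)$. Moreover, for $\theta=\psi\in(0,1)$,

$$N_{-1}=-\psi\delta^\nu\left[1-\psi^{\nu-1}\frac{1-\psi^2}{1-\psi^k}\right]<0,$$

so $U_1\ne0$ there.

**Step 4: The fixed point when $\min(p,q)=1$.** Consider

$$\beta=\psi\iota+\eta^2x,\qquad\psi\in[\psi_-,\psi_+],\qquad x=(0,x_2,\dots,x_q)',\qquad|x_i|\le B,$$

with $B$ chosen below, independently of $\tau$.

At $\tau=0$, Lemma A.2 shows that $\psi\iota$ is the only zero of the criterion, and the Hessian there is positive definite. By Lemma A.1 and compactness, the following holds for small $\tau$, uniformly in $(\psi,x)$. The first criterion in (1) has a positive definite Hessian on a ball of fixed radius around $\psi\iota$. Its global minimizer is the only critical point in that ball, and it tends to $\psi\iota$.

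It follows that $\|c^*\|\to1$, and the same statements hold for the second criterion. So $\beta$ is regular, and $\mathcal R(\beta)$ is continuous in $(\psi,x)$.

Work in $\mathbb R^{\max(p,q)}$, with $G=G(\psi\iota)$ and $\zeta=G^{-1}w(\psi\iota)$. Let $\Pi_j$ be the $G$-orthogonal projection onto the span of the first $j$ coordinate vectors. Let $s$ be the value of $s(c)$ at $\theta=\psi$. By (A.9), the two first-order conditions give

$$\theta^*=\psi\iota+\eta^2\,\Pi_p(x-\zeta)+o(\eta^2),$$

$$\mathcal R(\beta)=\psi\iota+\eta^2\,\Pi_q\big[\Pi_p(x-\zeta)-s^2\zeta\big]+o(\eta^2).$$

Since $\min(p,q)=1$, we have $\Pi_q\Pi_p=\Pi_1$. Also, $\iota'G\Pi_j=\iota'G$ for every $j$. The vector $F=\eta^{-2}(\mathcal R(\beta)-\beta)$ therefore satisfies, uniformly,

$$\iota'GF=-(1+s^2)\,w_1(\psi\iota)+o(1),\qquad F_i=-x_i-s^2(\Pi_q\zeta)_i+o(1)\quad(2\le i\le q).$$

Choose $B>\max_{\psi,i}s^2|(\Pi_q\zeta)_i|$. For small $\tau$, the function $\iota'GF$ has opposite signs on the faces $\psi=\psi_\pm$ of the box, and $F_i$ has opposite signs on the faces $x_i=\pm B$. By the Poincaré–Miranda theorem [Miranda (1940)], continuous functions with these sign conditions have a common zero. Since $G_{11}>0$, we have $F=0$ at that point, so it is a blind spot.

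At this point, (A.8) and Step 3 give

$$\Lambda(\theta^*;\beta,f_\tau)\geq|U|^2=\eta^2\big(|U_1|^2+o(1)\big)>0.$$

**Step 5: General orders.** Let $n=\min(p,q)$. Apply Step 4 with orders $\lfloor p/n\rfloor$ and $\lfloor q/n\rfloor$ and with $\lfloor H/n\rfloor$ lags. Then replace $z$ with $z^n$ in the resulting polynomials.

The regularity argument of Step 4 applies equally to the full problems of orders $p$ and $q$, around the polynomials $1-\psi z^n$. By Lemma A.3, the seasonal solution of the first minimization is a critical point of the full criterion. For small $\tau$, it lies in the ball where the critical point is unique, so it is the global minimizer. The residual distribution is unchanged by the substitution, and the same reasoning applies to the second minimization. This proves (i).

**Step 6: Part (ii).** By (A.4), the criterion is smooth in $(\theta,\beta,\kappa)$ near $\kappa=0$, and $U$ may be identified with $(r_h)$. The excess kurtosis of $f_e$ is $\kappa m_0(e)$. So (A.8) and (A.9) hold with

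$$\eta=\kappa,\qquad s(e)=m_0(e),\qquad U_0=(\rho_h^2),\qquad U_1=\tfrac12(m_h-\rho_h^2m_0),$$

the remainder in (A.8) now being $O(\kappa^2)$.

By (A.5), $U_1\neq0$ at $\theta=\psi\in(0,1)$, and $w_1(\psi\iota)$ has the sign of $\partial_\theta m_1$, which is the sign of $1-3\psi^2$. Steps 4 and 5 thus apply with any $0<\psi_-<1/\sqrt3<\psi_+<1$. Shrinking this interval gives the stated limit. $\square$

### A.5 Proof of Proposition 4

Suppose that every point of the family is regular. We first take $p=1$. By uniqueness, compactness and Lemma A.1, $\mathcal R$ is continuous on $(0,1)$. We show that $\mathcal R(\psi)-\psi$ changes sign.

For $h\ge1$, $\Gamma_h$ vanishes at every constant filter. Its derivative at $c=1$ in a direction $x\in\ell^2$ is

$$\sigma^2\big(x_h\,d\mu'+x_{-h}\,\mu d'\big).\tag{A.10}$$

Indeed, by independence, the only perturbations with a first-order effect add $\epsilon_{t-h}$ to $v_t$, or $\epsilon_t$ to $v_{t-h}$. For the same reason, the derivative at any nonzero constant filter involves only $x_h$ and $x_{-h}$.

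**Near white noise.** By (A.2) and (A.10), as $(\theta,\psi)\to0$,

$$\Gamma_1=\sigma^2(\psi\,d\mu'-\theta\,\mu d')+o(|\theta|+|\psi|),$$

and $\Gamma_h=o(|\theta|+|\psi|)$ for $h\ge2$. Using (2),

$$\Lambda(\theta;\psi,f)=I(f)(\theta^2+\psi^2)-2\theta\psi+o(\theta^2+\psi^2).\tag{A.11}$$

By Lemma A.1, this remains true when $f$ on the left is replaced with $f_e$ and $e\to1$.

As $\psi\to0$, Lemma A.2 gives $\theta^*\to0$. Comparing with $\theta=0$ in (A.11) gives $\theta^*=O(\psi)$, and then $\theta^*/\psi\to1/I(f)$. Since $c^*\to1$, the same argument applies to the second minimization. Hence

$$\mathcal R(\psi)/\psi\to I(f)^{-2}<1.$$

**Near the unit root.** Let $\psi\to1$, and let the errors have distribution $f_e$, where $e\to1$ or $e\to-1$. Put $1-\theta\psi=u\delta$ and $\tilde\epsilon_t=-\epsilon_t$. The constraint $\theta\le1$ becomes $u\ge1/(1+\psi)$. After a time shift, (A.2) reads

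$$v_t=\theta\tilde\epsilon_t-u\delta\sum_{j\ge1}\psi^{j-1}\tilde\epsilon_{t-j}.$$

In this part, $d$, $\mu$ and $I$ refer to the limiting distribution of $\tilde\epsilon_t$.

Take $u$ bounded, and expand $\Gamma_h$ to second order around the constant filter $\theta$. The terms $j\le H$ form a filter of norm $O(\delta)$. By (A.10), they contribute $-\sigma^2u\delta\,d\mu'+o(\delta)$.

The terms $j>H$ form a filter of norm $O(\sqrt\delta)$; call their sum $Y_t$. The pair $(Y_t,Y_{t-h})$ is centered and independent of $(\tilde\epsilon_t,\tilde\epsilon_{t-h})$. Along this direction, $\Gamma_h$ is the covariance of $\bar a(Y_t)$ and $\bar a(Y_{t-h})$, where $\bar a(y)=Ea(\theta\tilde\epsilon+y)$. The first-order term is therefore zero, and the second-order term is

$$\mathrm{Cov}(Y_t,Y_{t-h})\,\big(dd'+o(1)\big)=\sigma^2u^2\delta\,dd'+o(\delta).$$

The other second-order terms and the remainder are $o(\delta)$ by Lemma A.1. Thus $\Gamma_h=\sigma^2u\delta\,d(ud-\mu)'+o(\delta)$. By (2), uniformly for bounded $u$,

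$$\Lambda=HI\delta^2\big[P(u)+o(1)\big],\qquad P(u)=u^2(Iu^2-2u+1).\tag{A.12}$$

Taking $u=1$ shows that the minimum of $\Lambda$ is $O(\delta^2)$. At a minimizer, (A.1) gives $\rho=O(\delta)$, and Lemma A.2 gives $\|c\|\to1$. By (A.3), $\rho\|c\|^2=u(u-1)\delta/\psi$, so $u$ is bounded. Every limit point of $u$ therefore minimizes $P$ on $[1/2,\infty)$.

If $I=1$, the only minimizer is $1$. If $I>1$, then $P'(u)=2u(2Iu^2-3u+1)>0$ for $u\ge1$, so the finitely many minimizers are all below $1$. Since

$$\frac{1-\theta}{1-\psi}=\frac{u(1+\psi)-1}{\psi},$$

this ratio has upper limit at most one, and strictly less than one if $I>1$.

In the first minimization, $e=1$, and we obtain $\limsup(1-\theta^*)/(1-\psi)\le1$. Moreover, $c^*\to-1$ up to a shift. In the second minimization, $\tilde\epsilon_t$ therefore has limiting distribution $f$, and $I=I(f)>1$. Hence $\limsup(1-\mathcal R(\psi))/(1-\theta^*)<1$.

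It follows that $\mathcal R(\psi)>\psi$ near one, while $\mathcal R(\psi)<\psi$ near zero. The intermediate value theorem gives a blind spot.

**General $p$.** The point $\psi=0$ is regular by Lemma A.2 and (A.1). The set of $\psi\in[0,1)$ for which $\theta^*$ is $p$-seasonal contains zero, and it is closed by continuity.

This set is also open. Near any of its points, the implicit function theorem gives a nearby critical point of the criterion restricted to seasonal vectors. By Lemma A.3, it is critical for the full criterion. As the full Hessian is nonsingular, the nearby critical point is unique, so it equals $\theta^*$.

Hence $\theta^*$ is seasonal for every $\psi$, and the same argument applies to $\mathcal R$. By Lemma A.3, both then solve the first-order problems with $\lfloor H/p\rfloor$ lags, and the case $p=1$ applies. $\square$

### A.6 Proof of Proposition 5

Let $B(z)=(1-z/2)^{r-1}$. Consider the causal processes with polynomial $B(z)(1-\lambda z)(1-\gamma z)$, for $(\lambda,\gamma)$ in the connected set $D=[1-\varepsilon,1)\times[0,\varepsilon]$. Fitting a lag polynomial $\Phi$ and a lead polynomial $\Psi$ gives the residual filter

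$$c(z)=\frac{\Phi(z)\Psi(1/z)}{B(z)(1-\lambda z)(1-\gamma z)}.$$

Let $\pi(x)=\Lambda(x;x,f)$ be the criterion of the all-pass filter $(1-x/z)/(1-xz)$. By (A.11), $\pi(\gamma)=2(I(f)-1)\gamma^2+o(\gamma^2)$, which is positive for small $\gamma>0$. By (A.12), $\pi(\lambda)\to0$ as $\lambda\to1$. Assigning either $1-\gamma z$ or $1-\lambda z$ to $\Psi$, and the other factors to $\Phi$, shows that the minimum of the criterion is at most $\min\{\pi(\gamma),\pi(\lambda)\}$.

Suppose the minimizer $(\Phi,\Psi)$ is unique throughout $D$. It is then continuous on $D$. By Lemma A.2 with $n=r+s$, we have $\Phi\Psi\to B(z)(1-z)$ as $(\lambda,\gamma)\to(1,0)$.

This limit has finitely many factorizations with $\Phi(0)=\Psi(0)=1$. Surround them with disjoint closed balls of radius below $1/2$ in coefficient space. For small $\varepsilon$, the minimizer lies in their union, and by connectedness it lies in a single ball. At $\gamma=0$, the minimizer is $(B(z)(1-\lambda z),1)$. So the ball is the one centered at $(B(z)(1-z),1)$.

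Now fix a small $\gamma>0$ and let $\lambda\to1$. The minimum tends to zero. By Lemma A.2, $\|c\|\to1$, and along a subsequence $(\Phi,\Psi)$ converges to a factorization of $B(z)(1-z)(1-\gamma z)$. This polynomial has degree $r+1$, so the limit of $\Psi$ is not constant. Its linear coefficient has modulus below $1/2$, so it equals $1-\gamma z$.

Consequently, $c(z)\to(1-\gamma/z)/(1-\gamma z)$ almost everywhere on the circle. The norms also converge, so the convergence holds in $\ell^2$. By Lemma A.1, the minimum tends to $\pi(\gamma)>0$, a contradiction. $\square$

## References

Bec, F., Nielsen, H. B., and Saïdi, S. (2020). Mixed causal-noncausal autoregressions: Bimodality issues in estimation and unit root testing. *Oxford Bulletin of Economics and Statistics*, 82, 1413–1428.

Bickel, P. J., and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics*, 9, 1196–1217.

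Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Breidt, F. J., and Davis, R. A. (1992). Time-reversibility, identifiability and independence of innovations for stationary time series. *Journal of Time Series Analysis*, 13, 377–390.

Breidt, F. J., Davis, R. A., and Trindade, A. A. (2001). Least absolute deviation estimation for all-pass time series models. *Annals of Statistics*, 29, 919–946.

Cubadda, G., Giancaterini, F., Hecq, A., and Jasiak, J. (2024). Optimization of the Generalized Covariance estimator in noncausal processes. *Statistics and Computing*, 34. arXiv:2306.14653.

Fries, S., and Zakoian, J.-M. (2019). Mixed causal-noncausal AR processes and the modelling of explosive bubbles. *Econometric Theory*, 35, 1234–1270.

Gourieroux, C., and Jasiak, J. (2017). Noncausal vector autoregressive process: Representation, identification and semi-parametric estimation. *Journal of Econometrics*, 200, 118–134.

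Gourieroux, C., and Jasiak, J. (2018). Misspecification of noncausal order in autoregressive processes. *Journal of Econometrics*, 205, 226–248.

Gourieroux, C., and Jasiak, J. (2023). Generalized Covariance estimator. *Journal of Business & Economic Statistics*, 41, 1315–1327.

Gourieroux, C., and Monfort, A. (1995). Testing, encompassing, and simulating dynamic econometric models. *Econometric Theory*, 11, 195–228.

Gourieroux, C., Monfort, A., and Trognon, A. (1983). Testing nested or non-nested hypotheses. *Journal of Econometrics*, 21, 83–115.

Jury, E. I. (1964). *Theory and Application of the z-Transform Method*. Wiley.

Lanne, M., and Saikkonen, P. (2011). Noncausal autoregressions for economic time series. *Journal of Time Series Econometrics*, 3(3).

Manafi Neyazi, A. (2025). Generalized Covariance estimator under misspecification. arXiv:2509.13492. Statement numbers refer to the version of September 2026.

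Miranda, C. (1940). Un'osservazione su un teorema di Brouwer. *Bollettino dell'Unione Matematica Italiana*, Series 2, 3, 5–7.

Mizon, G. E., and Richard, J.-F. (1986). The encompassing principle and its application to testing non-nested hypotheses. *Econometrica*, 54, 657–678.
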